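\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}
\def\FF{\mathbb{F}}
\def\cS{\mathcal{S}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}

\begin{document}
\title{Capacity of Fixed Linear Networks under Time-Ordered Active Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network with fixed linear node operations, in which an
adversary wiretaps some edges and contaminates others on the basis of what
she has seen so far. The network, the attacked edges and their time order
form a state, which she chooses from an arbitrary finite list and keeps
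throughout the block. For one sender with private randomness, without a
shared key or feedback, we determine the capacity for every list over every
finite field. It is a minimum of ranks over pairs of states, and for a fixed
list it is attained in time polynomial in the block length. We also show
that the capacity with secrecy is either zero or that of an associated
compound wiretap channel, and we give the criterion that decides between the
two. For several senders, we determine the capacity region when the transfer
matrix is known and the adversary is restricted only by two ranks.
\end{abstract}

\section{Introduction}
When the nodes of a network mix their inputs, a single contaminated edge can
affect everything that reaches the receiver. Cai and Yeung initiated the
study of network codes against wiretapping \cite{CY} and against
contamination \cite{YC}. Hayashi and Cai \cite{HC}, motivated by partially
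trusted relays of quantum key distribution, studied an adversary, Eve, who
does both. In their model, the nodes perform fixed linear operations, and
only the sender, Alice, and the receiver, Bob, code across transmissions.
The edges are ordered in time, and each injected error may depend on Eve's
earlier observations. Such an active attack does not increase the leaked
information \cite{HOKC}. This paper determines its effect on robustness,
i.e., on Bob's ability to recover the message.

Existing answers are mostly given in terms of the rank $m_0$ of the network,
the rank $m_1$ of the injected errors, and the rank $m_2$ of Eve's
observation. If Eve sees everything, the optimal rate is $m_0-2m_1$
\cite{YC,J08}. The higher rate $m_0-m_1$ was attained for $2m_1+m_2<m_0$ in
\cite{J08}, and for $m_1+m_2<m_0$ in \cite{Yao}; the latter result underlies
the secure rate $m_0-m_1-m_2$ of \cite{Yao,HC}. For parallel edges, the
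papers \cite{Z1,Z2} treated both weak and strong adversaries, for addition
and for overwriting, and included causal adversaries. The paper \cite{Li}
found the capacity of an unknown network when Eve may read and overwrite any
edges up to given numbers. Adversaries confined to particular nodes or edges
were studied in \cite{KTT,BKR}, where Eve sees everything and the node
operations can be designed.

However, three ranks do not describe an actual relay network. Only some
relays are exposed, each of them sees and controls its own subspace, and a
relay cannot react to a packet that has not yet been sent. These details
matter. In Example \ref{Ex}, exchanging the order of two edges raises the
capacity from $1$ to $3$, although no transfer matrix changes.

Our aim is to solve the robustness problem of this model with all such
details included. We allow any finite list of states, each of which
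specifies the transfer matrices and the time order. Thus, unknown networks,
node adversaries, unequal edge capacities and overwriting are all covered.
The node operations are linear and fixed, the state is constant during a
block, and there is no shared key and no feedback. For one sender, our main
result, Theorem \ref{T1}, expresses the capacity as a minimum of explicit
ranks. The minimum runs over two states and one switching time for each.
Until her switching time, Eve prepares an output that is consistent with both
states, and afterwards she substitutes a second codeword. To our knowledge,
no capacity formula for general lists was known, even without the time
order.

The converse uses symmetrization, as for arbitrarily varying channels
\cite{CN}, together with the idea of waiting before attacking \cite{DJL}.
The direct part builds on pairwise hashing \cite{JLHE,Z2} and on the
encoding of a bit by a zero or a random block \cite{Yao}. Its new ingredient
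is a nested sequence of tests. Each test removes some of the freedom of one
of two states, which opens a protected direction for the next test. We show
that the sequence either tells the two states apart or stops at a point
where the symmetrizing attack is possible.

Section \ref{S2} gives the model and the finite-length statements.
Section \ref{S3} derives the capacity, and Section \ref{S4} adds secrecy.
Section \ref{S5} discusses network quantum key distribution.
Section \ref{S6} treats several senders with a known transfer matrix and a
rank-limited adversary. Section \ref{S7} concludes the paper, and the
appendices prove the two finite-length propositions.

\section{Active attacks in finite-length setting}\label{S2}
We use the wiretap and addition model of \cite{HC}. In $n$ transmissions,
Alice inputs $X\in\FF_q^{m_3\times n}$, Eve injects a matrix $Z$ with rows
$Z_1,\ldots,Z_d$, and Bob and Eve observe
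\begin{align}
Y=K_BX+H_BZ,\qquad Y_E=K_EX+H_EZ .
\end{align}
The time order is described by integers $\tau_1\le\cdots\le\tau_d$, where
$\tau_k$ is the number of rows of $Y_E$ that precede the $k$-th injection.
Accordingly, $H_{E;j,k}=0$ for $j\le\tau_k$. A \emph{state} is a tuple
$s=(K_B,K_E,H_B,H_E,\tau)$. We fix a finite nonempty list $\cS$ of states
with a common input dimension $m_3$ and a common output dimension $m_4$.
Alice and Bob know $\cS$, but only Eve knows $s$. Overwriting an edge
throughout the block is also a state: we delete its content, which changes
the matrices, and then add an error.

Unless stated otherwise, we use \emph{packet timing}, in which each edge
carries its $n$ symbols at once. Then, Eve's strategy gives $Z_k$ as a
function of the first $\tau_k$ rows of $Y_E$ and her private randomness. In
\emph{sequential timing}, the transmissions take place one after another.
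Then, the $l$-th entry of $Z_k$ depends on the first $l-1$ columns of $Y_E$,
the first $\tau_k$ entries of the $l$-th column, and her randomness.

For a state $s$, we write $K_s$ for $K_B$ and $d_s$ for $d$. For
$0\le k\le d_s$, let $N_{s,k}$ be the kernel of the first $\tau_k$ rows of
$K_E$, where $\tau_0:=0$, and let $W_{s,k}$ be the span of the columns
$k+1,\ldots,d_s$ of $H_B$. Both subspaces decrease with $k$. We put
$W_s:=W_{s,0}$. For a matrix $A$ and a subspace $W$, the expressions
$A\in W$ and $A\bmod W$ are read column by column, and
\begin{align*}
\rank_W A:=\dim(\im A+W)-\dim W .
\end{align*}
Table \ref{TB} collects the notation.

\begin{table}[t]
\caption{Quantities attached to a state $s$}\label{TB}
\centering
\begin{tabular}{|c|l|}\hline
$K_s$ & Transfer matrix from Alice to Bob\\\hline
$d_s$ & Number of injections\\\hline
$N_{s,k}$ & Inputs invisible to Eve at her $k$-th injection\\\hline
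$W_{s,k}$ & Errors she can still cause after her $k$-th injection\\\hline
$W_s$ & All errors she can cause, $\im H_B$\\\hline
$r_s$ & Rank she cannot touch, $\rank_{W_s}K_s$\\\hline
\end{tabular}
\end{table}

As observed in \cite{HOKC}, Eve can subtract her earlier injections from
$Y_E$. Hence, once her randomness is fixed, $Z_k$ is an arbitrary function
of $X\bmod N_{s,k}$. In particular,
\begin{align}
(Y-K_sX)\bmod W_{s,k}\ \text{depends only on}\ X\bmod N_{s,k}.
\label{key}
\end{align}
In sequential timing, \eqref{key} holds for each column when the earlier
columns of $X$ are given.

A code consists of a stochastic encoder on a message set $\cM$ and a
possibly stochastic decoder. Its error probability is averaged over a
uniform message $M$ and maximized over states and strategies. Its rate is
$n^{-1}\log_q|\cM|$. The capacity is the supremum of the rates achievable
with vanishing error probability. Constants in $O(\cdot)$ depend only on $q$
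and $\cS$.

Now, we introduce the central notion. Take states $s,t$, possibly equal, and
integers $0\le i\le d_s$, $0\le j\le d_t$. Put
\begin{align}
J:=W_s\cap W_t,\quad U_s:=W_{s,i}+J,\quad U_t:=W_{t,j}+J. \label{UU}
\end{align}
We call $(s,t,i,j)$ \emph{confusable} when the following conditions hold,
and also hold with $(s,i)$ and $(t,j)$ exchanged.
\begin{description}
\item[(A1)] $(K_s-K_t)N_{s,k}\subset W_{s,k}+W_t$ for $0\le k\le i$.
\item[(A2)] $K_sN_{s,k}\subset W_{s,k}+U_t$ for $i<k\le d_s$.
\end{description}
For $k=0$, condition (A1) reads $\im(K_s-K_t)\subset W_s+W_t$. We call such
a pair of states \emph{compatible}. For a compatible pair, there is a matrix
$K$, unique modulo $J$, such that
\begin{align}
K-K_s\in W_s,\qquad K-K_t\in W_t. \label{KK}
\end{align}
When $K_s=K_t$, we may take $K=K_s$. The modular law gives
\begin{align}
W_s\cap(W_{s,k}+W_t)=W_{s,k}+J. \label{mod}
\end{align}
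Hence, for a compatible pair, (A1) is equivalent to
\begin{align}
(K-K_s)N_{s,k}\subset W_{s,k}+J\qquad(0\le k\le i). \label{A1b}
\end{align}
We define
\begin{align}
\rho(s,t,i,j)&:=\rank_{U_s+U_t}K,\\
C(\cS)&:=\min_{(s,t,i,j)\ \text{confusable}}\rho(s,t,i,j). \label{CS}
\end{align}
This number is computed by Gaussian elimination. The quadruple
$(s,s,d_s,d_s)$ is always confusable, and its value is $r_s$. We call a
quadruple \emph{trivial} when $i=d_s$ and $j=d_t$.

The next proposition, proved in Appendix \ref{ApA}, turns a confusable
quadruple into an attack.

\begin{proposition}\label{P1}
Let $(s,t,i,j)$ be confusable. There is a matrix $P_0$ of rank
$\rho(s,t,i,j)$ with the following properties. Given a code, let $(M,X)$ and
$(M',X')$ be two copies of the message and the input that satisfy
$P_0X=P_0X'$ and are conditionally independent given this value. Then, the
error probability under packet timing is at least
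$\frac12\Pr\{M\ne M'\}$. The same holds under sequential timing if $P_0=0$.
Further, if $i<d_s$, then $P_0N_{s,i+1}=\{0\}$.
\end{proposition}

For the direct part, we prepare a way to detect additive manipulation, in
the spirit of \cite{AMD}, by means of the zero-or-random encoding of
\cite{Yao}. A \emph{check row of size $\ell$} for a string $c\in\FF_q^D$ is
generated as follows. Choose a uniform seed $\theta\in\FF_{q^\ell}$ and
compute the tag $\sigma=h_\theta(c):=\sum_{l=1}^Dc_l\theta^l$. Write
$(\theta,\sigma)$ in binary with a fixed length, and append the complement,
so that all resulting words have the same weight. Replace each $0$ by a
segment of $\ell$ zeros, and each $1$ by a segment of $\ell$ independent
uniform elements of $\FF_q$. The row has length $O(\ell^2)$.

To read a row, we replace its zero segments by $0$ and its other segments by
$1$. The row is \emph{accepted for} $c'\in\FF_q^D$ when this gives the word
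of a pair $(\theta',h_{\theta'}(c'))$. Multiplication by a nonzero scalar
does not affect acceptance.

\begin{lemma}\label{L1}
Let $\omega$ be a check row of size $\ell$ for $c$. Fix $c'\neq c$, and let
$\Delta$ be a row each of whose entries is a function of the earlier entries
of $\omega$. Each of the following events has probability
$O((D+\ell)q^{-\ell})$: the row $\omega$ is not accepted for $c$; the row
$\omega+\Delta$ is zero; the row $\omega+\Delta$ is accepted for $c'$.
\end{lemma}
\begin{proof}
Given $\theta$, a segment that represents $1$ is uniform both in $\omega$
and in $\omega+\Delta$. So, except with probability $O(\ell q^{-\ell})$,
every $1$ is read as $1$ in both rows. This excludes the first two events.
Since the weight is constant, the third event then requires that the
original word is read and that $h_\theta(c')=h_\theta(c)$. At most $D$ seeds
satisfy this equation.
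\end{proof}

The next proposition, proved in Appendix \ref{ApB}, says that short tests
leave Eve only the ambiguities described by confusable quadruples.

\begin{proposition}\label{P2}
There are a set $\cP$ of unordered pairs of distinct states and, for each
$\{s,t\}\in\cP$, a confusable quadruple $(s,t,i,j)$ with the following
property. Denote its objects \eqref{UU} and \eqref{KK} by $U^{st}_s$,
$U^{st}_t$ and $K^{st}$. For all $n,\ell\ge1$, Alice can append $O(\ell^2)$
random columns to any data block $X_0\in\FF_q^{m_3\times n}$, and Bob can
compute a set $\hat\cS\subset\cS$, so that the following statements hold
with probability $1-O((n+\ell^2)q^{-\ell})$ for every $X_0$, every true
state $s$, and every strategy in either timing.
\begin{description}
\item[(B1)] $s\in\hat\cS$.
\item[(B2)] Every $t\in\hat\cS\setminus\{s\}$ satisfies $\{s,t\}\in\cP$ and
$Y_0-K^{st}X_0\in U^{st}_s$, where $Y_0$ is Bob's output on the data block.
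\end{description}
Both procedures take time polynomial in $n$ and $\ell$.
\end{proposition}

\section{Asymptotic setting with robustness}\label{S3}
\begin{theorem}\label{T1}
For every finite field and every finite list $\cS$, the capacity under
packet timing is $C=C(\cS)$. More precisely, every code of length $n$ has
error probability at least
\begin{align}
\frac12\Big(1-\frac{q^{nC}}{|\cM|}\Big). \label{conv}
\end{align}
Conversely, for every positive multiple $n$ of $m_3$ and every
$\epsilon\in(0,1/2)$, there is a code with $q^{nC}$ messages and length
$n+O(\log^2(n/\epsilon))$ whose error probability is at most $\epsilon$ for
each message, even when Eve knows the message. For fixed $q$ and $\cS$,
encoding and decoding take time polynomial in the length.
\end{theorem}

\begin{proof}
Apply Proposition \ref{P1} to a quadruple that attains \eqref{CS}. The
message $M'$ is a guess of $M$ from $P_0X$, which takes at most $q^{nC}$
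values. Hence, $\Pr\{M=M'\}\le q^{nC}/|\cM|$, which gives \eqref{conv}.

For the direct part, we may assume $C\ge1$. There is a linear space of
$m_3\times m_3$ matrices over $\FF_q$ of dimension $m_3C$ whose nonzero
elements have rank at least $m_3-C+1$ \cite{Gab}. Our codewords $X_0$
consist of $n/m_3$ such matrices side by side. For a codeword $X$, a matrix
$A$ and a subspace $W$, we have
\begin{align}
\rank_WA\ge C\ \text{ and }\ AX\in W\quad\Longrightarrow\quad X=0,
\label{mrd}
\end{align}
because the columns of $X$ lie in a space of dimension at most $m_3-C$.

Alice appends the columns of Proposition \ref{P2}, where
$\ell=O(\log(n/\epsilon))$ is chosen so that (B1) and (B2) hold with
probability at least $1-\epsilon$. For each $u\in\hat\cS$, Bob solves the
linear equations $Y_0-K_u\hat X_u\in W_u$ for a codeword $\hat X_u$. Since
$r_u\ge C$, there is at most one solution by \eqref{mrd}. He outputs any
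solution $\hat X_u$ such that
\begin{align}
Y_0-K^{uv}\hat X_u\in U_u^{uv} \label{dec}
\end{align}
for all $v\in\hat\cS$ with $\{u,v\}\in\cP$.

Assume (B1) and (B2). For the true state $s$, we have $\hat X_s=X_0$, and
this solution satisfies \eqref{dec}. If $\hat X_t$ with $t\ne s$ also
satisfies it, then (B2) and \eqref{dec} with $v=s$ give
\begin{align*}
K^{st}(\hat X_t-X_0)\in U_s^{st}+U_t^{st}.
\end{align*}
The quadruple of this pair is confusable, so its value is at least $C$.
Hence, \eqref{mrd} yields $\hat X_t=X_0$.
\end{proof}

To specialize the formula, we note two facts about a confusable quadruple.
First, if $j=d_t$, then $U_s+U_t\subset W_s$, and so $\rho\ge r_s$. Second,
if $i<d_s$, then (A2) with $k=d_s$ gives
\begin{align}
K_sN_s\subset U_t\subset W_t, \label{last}
\end{align}
where $N_s$ denotes $\Ker K_E$ in state $s$.

\begin{corollary}\label{C1}
Assume that, in every state, all observations precede all injections. Then,
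the capacity is the minimum of the numbers $r_s$ and of the numbers
$\rank_{W_s+W_t}K_s$, where $(s,t)$ runs over the compatible pairs with
$K_sN_s\subset W_t$ and $K_tN_t\subset W_s$.
\end{corollary}
\begin{proof}
For such a pair, $(s,t,0,0)$ is confusable and has the stated value. By the
two facts above, a confusable quadruple with $\rho<\min_ur_u$ comes from
such a pair, and its value is at least that of $(s,t,0,0)$.
\end{proof}

\begin{corollary}\label{C2}
Assume that $\rank H_B+\rank K_E<\rank K_B$ holds in each state separately.
Then, every confusable quadruple is trivial, and the capacity is
$\min_sr_s$.
\end{corollary}
\begin{proof}
The assumption gives $\dim K_sN_s>\dim W_s$. If $i<d_s$, then \eqref{last}
shows $\dim U_t>\dim W_s$. Thus, $\dim W_t>\dim W_s$, and $j<d_t$ because
$U_t\neq J$. The same argument then gives $\dim W_s>\dim W_t$, a
contradiction. The case $j<d_t$ is symmetric.
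\end{proof}

\begin{corollary}\label{C3}
Let $\cS$ consist of all states with $\rank K_B=m_0$, $\rank H_B\le m_1$ and
$\rank K_E\le m_2$, where $Z$ and $Y_E$ have fixed numbers of rows, at least
$m_1$ and $m_2$, respectively. The capacity is $m_0-m_1$ if $m_1+m_2<m_0$,
and $\max(m_0-2m_1,0)$ otherwise. The same holds when $K_B$ is fixed.
\end{corollary}
\begin{proof}
The first case follows from Corollary \ref{C2}. In the second case, every
value $\rho$ is at least $m_0-2m_1$. Fix $K_B$, and choose
$W_s,W_t\subset\im K_B$ of dimension $\min(m_0,m_1)$ whose sum has dimension
$\min(m_0,2m_1)$. Before injecting, Eve observes $K_BX\bmod W_t$ in state
$s$ and $K_BX\bmod W_s$ in state $t$. These observations have rank at most
$m_2$, and $(s,t,0,0)$ is confusable with the stated value.
\end{proof}

\begin{example}[Effect of time order]\label{Ex}
Consider five parallel edges $a_1,a_2,b_1,b_2,c$ and two states. In state
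$s$, Eve reads $a_1,a_2,c$ and injects on $a_1,a_2$. In state $t$, she reads
$b_1,b_2,c$ and injects on $b_1,b_2$. She reads an edge before she injects
on it. Here, $r_s=r_t=3$.

With the order $c,a_1,a_2,b_1,b_2$, the quadruple $(s,t,0,0)$ is confusable,
and the capacity is $1$. With the order $a_1,c,a_2,b_1,b_2$, the edge $c$ is
still unknown at the first injection of $s$, so (A2) forces $i\ge1$. Then,
$a_1$ is outside $U_s$ and is never read in state $t$, which forces $j=2$.
The capacity is $3$. If state $t$ also reads $a_1$ in the latter order, then
$(s,t,1,0)$ is confusable, and the capacity is $2$.
\end{example}

The same number $C(\cS)$ also settles the other timing.

\begin{theorem}\label{T2}
Under sequential timing, the capacity is $\min_sr_s$ if $C(\cS)>0$, and zero
otherwise.
\end{theorem}
\begin{proof}
Uniform errors in $W_s$ limit the rate to $r_s$, and Proposition \ref{P1}
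covers the case $C(\cS)=0$. Assume $C(\cS)>0$. Alice first sends a codeword
$X_0$ as in the proof of Theorem \ref{T1}, with $\min_sr_s$ in place of $C$.
By \eqref{mrd}, Bob obtains at most one candidate per state, and $X_0$ is
one of them. Next, Alice draws $\theta\in\FF_{q^\ell}$ with
$\ell=\lceil\sqrt n\rceil$ and sends $(\theta,h_\theta(X_0))$ by the code of
Theorem \ref{T1}, in $O(\ell)$ transmissions with error probability $1/n$.
That code works under sequential timing because Proposition \ref{P2} does.
The candidates are independent of $\theta$, so a wrong one has the correct
tag with probability at most $|\cS|m_3nq^{-\ell}$.
\end{proof}

\begin{remark}[Relation to existing results]
The rates in Corollary \ref{C3} are those of \cite{J08,Yao}, and we state it
for use in Section \ref{S6}. The weak regime of \cite{Li} also follows from
Theorem \ref{T1}. Suppose that the unattacked network has rank $m_0$, and
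that Eve overwrites $z_w$ edges, possibly reading them, and reads $z_{ro}$
further edges. On the inputs for which zero arrives at all these edges,
$K_s$ agrees with the unattacked matrix. So,
$\dim K_sN_s\ge m_0-z_{ro}-z_w$. If $m_0>z_{ro}+2z_w$, then \eqref{last} is
impossible, and the rate $m_0-z_w$ is achievable. The decoder of \cite{Li}
uses exhaustive search, whereas ours is polynomial in the block length.
However, our constants grow with $|\cS|$, and exponentially with
$\max_sd_s$.
\end{remark}

\section{Asymptotic setting with secrecy and robustness}\label{S4}
Now, we take message sets of the form $\FF_q^k$ and impose secrecy in
addition. That is, the variational distance between the joint distribution
of $M$ and Eve's view and the product of its marginals must tend to zero,
uniformly over states and strategies. Let $C_{\rm sec}(\cS)$ be the
resulting capacity under packet timing.

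For comparison, consider the passive problem in which Bob is told $s$ and
receives $K_sX\bmod W_s$, while Eve receives $K_EX$. This is a compound
wiretap channel \cite{LKPS}. Let $C_{\rm wt}(\cS)$ be its capacity under the
same criteria.

\begin{theorem}\label{T3}
If $\cS$ has a nontrivial confusable quadruple, then $C_{\rm sec}(\cS)=0$.
Otherwise, $C_{\rm sec}(\cS)=C_{\rm wt}(\cS)$.
\end{theorem}

We use the leftover hashing lemma in the following form
\cite[Lemma 2.4]{DORS}. Suppose that $M$ can be guessed from $\Omega$ with
probability at most $p$, and let $f$ be a universal$_2$ random function into
$\mathcal Y$. Then, on average over $f$, the pair $(f(M),\Omega)$ is within
variational distance $\frac12\sqrt{|\mathcal Y|p}$ of the product of the
uniform distribution and the distribution of $\Omega$.

\begin{proof}[Proof of Theorem \ref{T3}]
Let a confusable quadruple have, say, $i<d_s$. By Proposition \ref{P1}, a
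passive Eve in state $s$ knows $P_0X$ and can draw $M'$. If the error
probability is $\epsilon$, she obtains $M$ with probability at least
$1-2\epsilon$. This contradicts secrecy for any code with at least two
messages.

In any case, $C_{\rm sec}\le C_{\rm wt}$, because Eve can add uniform errors
in $W_s$ and still learn $K_EX$. Assume that all confusable quadruples are
trivial, and take a sequence of codes of positive rate for the passive
problem, with messages in $\FF_q^k$ and secrecy distance $\delta_n\to0$.
Alice uses their codeword as $X_0$ in Proposition \ref{P2}, with
$\ell=\lceil n^{1/3}\rceil$. In (B2), we have $U_s^{st}=J\subset W_t$.
Hence, every $t\in\hat\cS$ satisfies
\begin{align*}
Y_0\bmod W_t=K_tX_0\bmod W_t .
\end{align*}
Bob applies the passive decoder of any $t\in\hat\cS$. By the union bound
over $t$, the error probability tends to zero.

It remains to remove the leakage through the appended inputs $X_+$, which
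take at most $q^{b}$ values for an integer $b=O(\ell^2)$. Eve's view is a
function of $\Omega=(K_EX_0,X_+)$ and her own randomness. Replace the
distribution of $(M,K_EX_0)$ by the product of its marginals, and keep the
conditional distribution of $X_+$, chosen arbitrarily where it is undefined.
This changes the joint distribution by at most $\delta_n$. Afterwards, $M$
can be guessed from $\Omega$ with probability at most $q^{b-k}$.

A uniformly random surjective linear map
$f:\FF_q^k\to\FF_q^{k-b-2\ell}$ is universal$_2$. Summing the hashing bound
over the states, we find one $f$ for which $f(M)$ has secrecy distance at
most $2\delta_n+|\cS|q^{-\ell}$ in every state. Alice encodes the new
message by a uniform preimage under $f$. Then, $M$ is still uniform, and the
rate decreases only by $o(1)$.
\end{proof}

\begin{remark}
When $K_B$ is the same in all states, \eqref{last} says that Eve in state
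$s$ knows Bob's passive output in state $t$, so that $C_{\rm wt}=0$. Thus,
$C_{\rm sec}=C_{\rm wt}$ for every such list. For the list of Corollary
\ref{C3} with $m_1+m_2<m_0$, Eve can read $m_2$ of the $m_0-m_1$ dimensions
left to Bob, so that $C_{\rm wt}\le m_0-m_1-m_2$. This is the converse asked
for in the conclusion of \cite{HC}; the argument is that of
\cite[Section IV]{Yao}. We do not evaluate $C_{\rm wt}$ for general lists.
\end{remark}

\section{Application to network quantum key distribution}\label{S5}
In network quantum key distribution, each edge is protected by keys shared
by its two end nodes, and Eve attacks by occupying relays \cite{HC}. She
reads their incoming edges and controls their outgoing edges. Since she
knows what an occupied relay should send, replacement is the same as
addition. Hence, for known linear relay operations, each admissible set of
occupied relays gives a state with the same matrix $K_B$. If Eve can
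influence the schedule, we include one state for each order that she can
choose.

In this situation, (A1) always holds, and the capacity is
\begin{align*}
\min\ \rank_{W_{s,i}+W_{t,j}+(W_s\cap W_t)}K_B ,
\end{align*}
where the minimum is over the quadruples that satisfy (A2) in both
directions. Moreover, $C_{\rm sec}=C_{\rm wt}$. Neither statement needs a
public channel or an initial key between Alice and Bob.

As an example, consider the network of rank $4$ in \cite[Section V]{HC}. For
one occupied relay, its Table II lists the pairs
$(\rank K_E,\rank H_B)=(1,2)$, $(1,1)$ and $(2,1)$. The worst-case ranks are
$m_1=m_2=2$. So, the condition $m_1+m_2<m_0$ fails, and the rate $m_0-2m_1$
is zero. However, each of the three types satisfies the assumption of
Corollary \ref{C2}. Hence, against any list of such relays, robust
transmission is possible at rate $4-2=2$. This rate concerns robustness
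alone; with secrecy, the capacity is $C_{\rm wt}$.

\section{Application to multicast with several senders}\label{S6}
For one sender and several receivers, the capacity is the minimum of their
values \eqref{CS}. Indeed, the data codewords in Theorem \ref{T1} depend
only on the rate, and Alice can append independent tests for each receiver.

Next, we consider $a$ senders with independent messages and independent
private randomness. Bob wants all messages. The input space is
$V_1\oplus\cdots\oplus V_a$, and the transfer matrix
$K=[K^{(1)}\cdots K^{(a)}]$ is known. For a set $I$ of senders, let
$K^{(I)}$ be the corresponding submatrix, and put $m_0(I):=\rank K^{(I)}$.
The list $\cS$ is that of Corollary \ref{C3} with $K_B=K$. The paper
\cite{Dik} obtained the bounds $m_0(I)-2m_1$ for an adversary who sees
everything, and $m_0(I)-m_1$ for senders with secret side channels. For
limited wiretapping, each set of senders has its own threshold.

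\begin{theorem}\label{T4}
In this setting, under packet timing, nonnegative rates $R_1,\ldots,R_a$ are
achievable if and only if every nonempty set $I$ satisfies
\begin{align*}
\sum_{i\in I}R_i\le
\begin{cases}
m_0(I)-m_1 & \text{if } m_0(I)>m_1+m_2,\\
\max(m_0(I)-2m_1,0)&\text{otherwise.}
\end{cases}
\end{align*}
\end{theorem}

\begin{proof}
For the converse, merge the senders in $I$, let $K_E$ vanish on the other
inputs, and let Bob simulate the other senders. Then, apply Corollary
\ref{C3} to $K^{(I)}$. The direct part has three steps.

\noindent{\bf Step (1): Data codes.}
Sender $i$ encodes $\max(\lfloor nR_i\rfloor-\kappa,0)$ symbols by a
uniformly random linear map into $V_i^n$. Consider a nonempty set $I$ and a
subspace $W$ with
\begin{align}
\sum_{i\in I}R_i\le\rank_WK^{(I)}. \label{RI}
\end{align}
There are at most $q^{n\sum_{i\in I}R_i-\kappa}$ message tuples that are
nonzero exactly on $I$. Each gives $KX\in W$ with probability
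$q^{-n\rank_WK^{(I)}}$. For a sufficiently large constant $\kappa$, we can
therefore fix maps for which this never happens, for any $(I,W)$ satisfying
\eqref{RI}. Since \eqref{RI} holds for $W=W_t$ and all $I$, each state $t$
gives at most one candidate tuple. Bob discards the states that give none.

\noindent{\bf Step (2): Hidden senders.}
For $\lambda\in\FF_q^a$, let $D_\lambda$ multiply $V_i$ by $\lambda_i$. For
an ordered pair $(s,t)$, define the subspace
\begin{align*}
\Lambda:=\{\lambda\in\FF_q^a\mid KD_\lambda N_s\subset W_t\}.
\end{align*}
We call sender $i$ \emph{hidden} when $\lambda_i=0$ for all
$\lambda\in\Lambda$. Suppose that no sender in $I$ is hidden. Over a large
extension field, the span of $\Lambda$ contains a vector $\lambda$ with
$\lambda_i\ne0$ for all $i\in I$. Hence,
\begin{align}
m_0(I)\le\rank KD_\lambda\le m_1+m_2. \label{exposed}
\end{align}

A hidden sender $i$ transmits a symbol $w$ as follows. Let $G$ be a matrix
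with $b$ rows and kernel $W_t$. On $b$ transmissions, define the linear
forms $\xi_j(X):=\tr(GK^{(j)}X_j)$, where $X_j\in V_j^b$ is the input of
sender $j$. The image of $N_s^b$ under $(\xi_1,\ldots,\xi_a)$ has
annihilator $\Lambda$. So, some $X^*\in N_s^b$ has $\xi_i(X^*)=1$ and
$\xi_j(X^*)=0$ for $j\ne i$. Sender $i$ chooses a uniform input subject to
$\xi_i=w$, and every other sender $j$ chooses one subject to $\xi_j=0$. In
state $s$, Eve's view is independent of $w$, because adding a multiple of
$X^*$ changes $w$ and preserves $K_EX$. Bob computes
$\tr(GY)=w+\tr(GH_BZ)$, which equals $w$ in state $t$.

\noindent{\bf Step (3): Decoding.}
For each $(s,t)$ and each hidden sender $i$, this method is used to send an
independent check row of size $\lceil n^{1/3}\rceil$ for the message of $i$.
Bob discards $t$ unless the received row is accepted for the $i$-th message
in the candidate of $t$.

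Let $s$ be the true state. Given the messages, Eve's injections and all
candidates are independent of a check row that belongs to a pair $(s,t)$. By
Lemma \ref{L1}, with probability tending to one, $s$ is not discarded, and
the candidate of each remaining $t$ is correct for all senders hidden for
$(s,t)$. Suppose that it is wrong exactly on a nonempty set $I$. Then,
\eqref{exposed} holds, so the assumed rate bound gives \eqref{RI} for
$W=W_s+W_t$. The difference of the two tuples contradicts Step (1).
\end{proof}

\section{Conclusion}\label{S7}
We have determined the capacity of the wiretap and addition model for one
sender and an arbitrary finite list of static states, under both packet
timing and sequential timing. Although Eve has doubly exponentially many
strategies, the capacity is fixed by attacks that involve two states and one
switching time in each. The time order, which has no influence on the leaked
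information, can change the capacity. The same criterion reduces the problem
with secrecy to a passive one. For several senders, we have obtained the
capacity region for a known transfer matrix and a rank-limited adversary.

The capacity region for several senders with an arbitrary list remains open.
Also, we have taken the node operations as given. Nonlinear operations can
perform better \cite{KTT,BKR}, and their optimization is outside our
results.

\appendices
\section{Proof of Proposition \ref{P1}}\label{ApA}
\noindent{\bf Step (1): Decomposition.}
Since $U_s\cap U_t=J$, we can write
$\FF_q^{m_4}=J\oplus U_s'\oplus U_t'\oplus U'$, where $U_s=J\oplus U_s'$ and
$U_t=J\oplus U_t'$. Let $P_s$, $P_t$ and $P_0$ be the components of $K$ in
$U_s'$, $U_t'$ and $U'$. Then, $\rank P_0=\rho(s,t,i,j)$. We put
$A:=P_0+P_t-K_s$ and claim that
\begin{align}
AN_{s,k}\subset W_{s,k}+J\qquad(0\le k\le d_s). \label{AN}
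\end{align}
Modulo $J$, we have $A=(K-K_s)-P_s$. For $k\le i$, the claim follows from
\eqref{A1b} and $U_s\subset W_{s,k}+J$. Let $k>i$ and $x\in N_{s,k}$. The
case $k=i$ gives $Ax\in U_s$, and (A2) gives $K_sx\in W_{s,k}+U_t$. Hence,
$P_0x=Ax-P_tx+K_sx$ lies in $U_s+U_t$, and so $P_0x=0$. This proves the last
statement of the proposition. It also shows that $Ax=P_tx-K_sx$ lies in
$W_{s,k}+W_t$. Since $Ax\in W_s$, \eqref{mod} gives \eqref{AN}.

\noindent{\bf Step (2): Attack.}
Let $h_1,\ldots,h_{d_s}$ be the columns of $H_B$ in state $s$. Choose a
basis of $\FF_q^{m_3}$ that contains a basis of every $N_{s,k}$. For a basis
vector $x$, let $k$ be the largest index with $x\in N_{s,k}$. By \eqref{AN},
we can write $Ax=\sum_{l>k}\psi_l(x)h_l$ modulo $J$, and we put
$\psi_l(x):=0$ for $l\le k$. The resulting linear form $\psi_l$ vanishes on
$N_{s,l}$. So, Eve knows $\psi_lX$ at her $l$-th injection, and she can add
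$AX$ modulo $J$.

If $i<d_s$, she knows $P_0X$ at injection $i+1$. At that time, she draws
$(M',X')$ from the conditional distribution of the message and the input
given $P_0X$. Since $\im P_s\subset W_{s,i}+J$, she can add $P_sX'$ modulo
$J$ with the injections $i+1,\ldots,d_s$. If $i=d_s$, then $P_s=0$, and
nothing needs to be added. Finally, she includes an error that is drawn in
advance, uniformly from $J^n\subset W_s^n$. It absorbs all terms in $J$, and
Bob receives
\begin{align}
Y=P_0X+P_tX+P_sX'+\Xi, \label{sym}
\end{align}
where $\Xi$ is uniform on $J^n$ and independent of $(M,X,M',X')$.

In state $t$, let $(M',X')$ be Alice's pair, and let Eve draw $(M,X)$ in the
same way. Since $P_0X=P_0X'$, Bob again receives \eqref{sym}, with the same
joint distribution. He must output $M$ in the first case and $M'$ in the
second. So, the two error probabilities add up to at least
$\Pr\{M\ne M'\}$. If $P_0=0$, Eve draws her pair in advance, and the attack
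acts on each column separately. Hence, it is also available under sequential
timing. \hfill$\square$

\section{Proof of Proposition \ref{P2}}\label{ApB}
Bob starts with $\hat\cS=\cS$ and deletes states. First, Alice sends the
$m_3\times m_3$ identity matrix, and Bob deletes each $u$ for which his
output differs from $K_u$ modulo $W_u$. The true state remains, and any two
remaining states are compatible. Next, for each compatible pair $\{s,t\}$ of
distinct states, they carry out the following construction with fresh
randomness. We fix $K$ as in \eqref{KK}.

\noindent{\bf Step (1): Choice of the quadruple.}
Start with $i_s=i_t=0$, and write $U_u=W_{u,i_u}+J$ for the current values.
As long as (A2) fails for $(s,t,i_s,i_t)$ in one of its two directions,
there are $\{u,v\}=\{s,t\}$, $k>i_u$ and $x\in N_{u,k}$ such that
\begin{align*}
K_ux\notin T:=W_{u,k}+U_v .
\end{align*}
Choose a linear form $\varphi$ that vanishes on $T$ and satisfies
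$\varphi K_ux=1$. In round $g$, record these objects as
$(u_g,k_g,x_g,T_g,\varphi_g)$, and set $i_u:=k$. After $L\le d_s+d_t$
rounds, (A2) holds in both directions.

If the final quadruple also satisfies (A1) in both directions, we put the
pair into $\cP$ with this quadruple. Otherwise, by \eqref{A1b}, there are a
state $u_*\in\{s,t\}$, an index $k_*\le i_{u_*}$, a vector
$x_*\in N_{u_*,k_*}$, and a linear form $\varphi_*$ that vanishes on
$W_{u_*,k_*}+J$ and satisfies $\varphi_*(K_{u_*}-K)x_*=1$. In particular,
$\varphi_*$ vanishes on the final $U_{u_*}$.

\noindent{\bf Step (2): Construction of the tests.}
Put $\ell_g:=2^{g-1}\ell$, so that
\begin{align}
\ell_1+\cdots+\ell_{g-1}=\ell_g-\ell. \label{len}
\end{align}
Alice generates and places the blocks $X^{(L+1)},X^{(L)},\ldots,X^{(1)}$ in
this order, after $X_0$. The block $X^{(L+1)}$ is empty if the pair belongs
to $\cP$. Otherwise, it is $x_*\omega_*$, where $\omega_*$ is a uniform row
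of length $\ell_{L+1}$. For $0\le g\le L$, let $X_{>g}$ consist of $X_0$ and
the blocks with index larger than $g$. For $g=L,\ldots,1$, she sets
$X^{(g)}:=x_g\omega_g$, where $\omega_g$ is a check row of size $\ell_g$ for
the string
\begin{align*}
c_g:=KX_{>g}\bmod T_g ,
\end{align*}
written in fixed coordinates. Thus, each test covers the data and the blocks
of all later rounds. The blocks have total length $O(\ell^2)$, and the
strings have length $O(n+\ell^2)$.

Let $Y^{(g)}$ and $Y_{>g}$ be the corresponding outputs, and put
$c_g':=Y_{>g}\bmod T_g$. If $\varphi_gKx_g\ne0$, test $g$ passes when
$\varphi_gY^{(g)}$ is accepted for $c'_g$. If $\varphi_gKx_g=0$, it passes
when $\varphi_gY^{(g)}=0$. Bob uses two rules.
\begin{description}
\item[(D1)] If $g$ is the smallest index of a failed test, he deletes the
state of the pair other than $u_g$.
\item[(D2)] If all tests pass and the pair is not in $\cP$, he deletes
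$u_*$.
\end{description}

\noindent{\bf Step (3): Probability estimates.}
A pair that does not contain the true state cannot delete it. So, let $s$ be
the true state, and fix Eve's randomness. We show that the following
statements hold except with probability $O((n+\ell^2)q^{-\ell})$.
\begin{description}
\item[(E1)] If $u_g=t$, then $\omega_g$ is accepted for $c_g$.
\item[(E2)] If $u_g=s$ and test $g$ passes, then $c_g'=c_g$.
\item[(E3)] If $u_*=s$, then $\varphi_*(Y^{(L+1)}-KX^{(L+1)})\ne0$.
\end{description}
Statement (E1) follows from Lemma \ref{L1}. For (E2), we have
\begin{align*}
\varphi_gY^{(g)}=\omega_g+\Delta,\qquad
\Delta:=\varphi_g(Y^{(g)}-K_sX^{(g)}).
\end{align*}
Fix all of Alice's randomness other than that of $\omega_g$. Here, we regard
the random segments of every check row as drawn in advance for all
positions. This fixes $X_{>g}$ and the blocks of all other pairs. The blocks
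$X^{(1)},\ldots,X^{(g-1)}$ depend on $\omega_g$ only through their tags,
which jointly take at most $q^{\ell_g-\ell}$ values by \eqref{len}.

Since $X^{(g)}\in N_{s,k_g}$, these tags determine $X\bmod N_{s,k_g}$. Since
$W_{s,k_g}\subset T_g$, they also determine $\Delta$ and $c_g'$ under packet
timing, by \eqref{key}. If (E2) fails, then $\omega_g+\Delta$ is zero, or it
is accepted for $c_g'\ne c_g$. We apply Lemma \ref{L1} to each of the at
most $q^{\ell_g-\ell}$ constant pairs $(\Delta,c_g')$. The union bound gives
\begin{align*}
q^{\ell_g-\ell}\cdot O\big((n+\ell^2)q^{-\ell_g}\big)
=O\big((n+\ell^2)q^{-\ell}\big).
\end{align*}
Under sequential timing, $c_g'$ is determined before block $g$ begins, and
each entry of $\Delta$ depends only on the earlier entries of $\omega_g$.
So, Lemma \ref{L1} applies directly.

The row in (E3) equals $\omega_*+\varphi_*(Y^{(L+1)}-K_sX^{(L+1)})$. Under
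packet timing, the same argument with $k_*$ in place of $k_g$ shows that the
second term takes at most $q^{\ell_{L+1}-\ell}$ values. So, the row vanishes
with probability at most $q^{-\ell}$. Under sequential timing, the row is
uniform.

\noindent{\bf Step (4): Analysis of the rules.}
Assume (E1)--(E3), and let $U_s^{(g)}$ be the value of $U_s$ after round
$g$. We show by induction that, if tests $1,\ldots,g$ pass, then
\begin{align}
Y_{>g}-KX_{>g}\in U_s^{(g)}. \label{inv}
\end{align}
For $g=0$, this follows from \eqref{KK}, because $U_s^{(0)}=W_s$. Suppose
that tests $1,\ldots,g-1$ pass.

If $u_g=t$, then $U_s^{(g)}=U_s^{(g-1)}\subset T_g$. The induction
hypothesis covers both $X^{(g)}$ and $X_{>g}$. Hence,
$\varphi_gY^{(g)}=(\varphi_gKx_g)\omega_g$ and $c_g'=c_g$. By (E1), test $g$
passes, and \eqref{inv} persists. If $u_g=s$ and test $g$ passes, then (E2)
places $Y_{>g}-KX_{>g}$ in $W_s\cap T_g$. By \eqref{mod}, this subspace is
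$W_{s,k_g}+J=U_s^{(g)}$. This proves \eqref{inv}.

The argument also shows that the first failed test, if any, has $u_g=s$. So,
rule (D1) can delete only $t$. If all tests pass, then \eqref{inv} with
$g=L$ and (E3) exclude $u_*=s$. So, rule (D2) can delete only $t$. Taking
the union bound over all pairs, we obtain (B1). Finally, if $t$ remains,
then all tests pass and the pair belongs to $\cP$. The restriction of
\eqref{inv} with $g=L$ to the data block is (B2). All operations are linear
algebra and evaluation of polynomials, which gives the running time.
\hfill$\square$

\begin{thebibliography}{99}
\bibitem{CY} N. Cai and R. W. Yeung, ``Secure network coding,'' in
\emph{Proc. IEEE ISIT}, 2002, p.~323.
\bibitem{YC} R. W. Yeung and N. Cai, ``Network error correction,'' Parts I
and II, \emph{Commun. Inf. Syst.}, vol.~6, no.~1, pp.~19--54, 2006.
\bibitem{HC} M. Hayashi and N. Cai, ``Asymptotically secure network code for
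active attacks and its application to network quantum key distribution,''
arXiv:2003.12225, 2020.
\bibitem{HOKC} M. Hayashi, M. Owari, G. Kato, and N. Cai, ``Reduction
theorem for secrecy over linear network code for active attacks,''
arXiv:2003.11722, 2020.
\bibitem{J08} S. Jaggi, M. Langberg, S. Katti, T. Ho, D. Katabi,
M. M\'edard, and M. Effros, ``Resilient network coding in the presence of
Byzantine adversaries,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6,
pp.~2596--2603, 2008.
\bibitem{Yao} H. Yao, D. Silva, S. Jaggi, and M. Langberg, ``Network codes
resilient to jamming and eavesdropping,'' arXiv:1001.3714, 2010.
\bibitem{Z1} Q. Zhang, S. Kadhe, M. Bakshi, S. Jaggi, and A. Sprintson,
``Talking reliably, secretly, and efficiently: A `complete'
characterization,'' in \emph{Proc. IEEE ITW}, 2015.
\bibitem{Z2} Q. Zhang, S. Kadhe, M. Bakshi, S. Jaggi, and A. Sprintson,
``Coding against a limited-view adversary: The effect of causality and
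feedback,'' arXiv:1504.05984, 2015.
\bibitem{Li} S. Li, R. Bitar, S. Jaggi, and Y. Zhang, ``Network coding with
myopic adversaries,'' arXiv:2102.09885, 2021.
\bibitem{KTT} O. Kosut, L. Tong, and D. N. C. Tse, ``Polytope codes against
adversaries in networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6,
2014.
\bibitem{BKR} A. Beemer, A. B. K{\i}l{\i}\c{c}, and A. Ravagnani, ``Network
decoding,'' arXiv:2205.14655, 2022.
\bibitem{CN} I. Csisz\'ar and P. Narayan, ``The capacity of the arbitrarily
varying channel revisited: Positivity, constraints,'' \emph{IEEE Trans. Inf.
Theory}, vol.~34, no.~2, 1988.
\bibitem{DJL} B. K. Dey, S. Jaggi, and M. Langberg, ``Codes against online
adversaries: Large alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol.~59,
no.~6, 2013.
\bibitem{JLHE} S. Jaggi, M. Langberg, T. Ho, and M. Effros, ``Correction of
adversarial errors in networks,'' in \emph{Proc. IEEE ISIT}, 2005.
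\bibitem{AMD} R. Cramer, Y. Dodis, S. Fehr, C. Padr\'o, and D. Wichs,
``Detection of algebraic manipulation with applications to robust secret
sharing and fuzzy extractors,'' in \emph{Proc. EUROCRYPT}, 2008.
\bibitem{Gab} E. M. Gabidulin, ``Theory of codes with maximum rank
distance,'' \emph{Probl. Inf. Transm.}, vol.~21, no.~1, 1985.
\bibitem{LKPS} Y. Liang, G. Kramer, H. V. Poor, and S. Shamai, ``Compound
wiretap channels,'' \emph{EURASIP J. Wireless Commun. Netw.}, 2009.
\bibitem{DORS} Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, ``Fuzzy
extractors: How to generate strong keys from biometrics and other noisy
data,'' \emph{SIAM J. Comput.}, vol.~38, no.~1, 2008.
\bibitem{Dik} T. K. Dikaliotis, T. Ho, S. Jaggi, S. Vyetrenko, H. Yao,
M. Effros, J. Kliewer, and E. Erez, ``Multiple-access network
information-flow and correction codes,'' \emph{IEEE Trans. Inf. Theory},
vol.~57, no.~2, 2011.
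\end{thebibliography}
\end{document}
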